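\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newcommand{\I}{{\mathscr{I}}}
\newcommand{\MM}{{\mathcal{M}}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\qed}{{\bf QED.}\medskip}

\title{\LARGE \bf A Sharp Approximation Threshold for the Predictive Theory of Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wolpert's Predictive Game Theory replaces the equilibrium of a game
with a posterior distribution over joint mixed strategies. It treats
the logit Quantal Response Equilibrium (QRE) as an approximation to
the mode of that posterior, to be refined by correction terms. This
paper determines, for zero-sum games, how good that approximation is
in the worst case, and how much an efficient refinement can add.
The posterior studied is the one for coupled players who share a finite
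rationality $b$, under the entropic prior. Its mode is the allowed
joint strategy with the least information, i.e., the least
Kullback-Leibler distance to uniform play.

In every two-player zero-sum game with at most $n$ moves per player,
and in every network of such games, the QRE carries at most
$1+\ln n/\ln(1+\ln n)$ times the information of the mode. This factor
is asymptotically attained by $n\times 4$ games in which Wolpert's
correction terms vanish. In those games the QRE gives probability
$1-o(1)$ to a move to which both the mode and the posterior mean give
probability $o(1)$.

The same factor is a computational threshold. For every small
$\varepsilon>0$, approximating the information of the mode within a factor
$(1-\varepsilon)\ln n/\ln\ln n$ is NP-hard, already for two-player
zero-sum games with payoffs of range at most 1 and $b\le n^{\varepsilon}$.
For those games it is also NP-hard to decide whether the posterior
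probability of a given move is at most $\varepsilon$ or at least
$1-\varepsilon$, whatever the strength of the prior. So unless
P $=$ NP, no polynomial-time method has an asymptotically better
worst-case factor on zero-sum games than the uncorrected QRE.
\end{abstract}

\section{Introduction}

Suppose a scientist has written down a posterior distribution over the
states of some system, and now has to extract a prediction from it. Often
she can find neither its mean nor its mode. So she solves a simpler,
mean-field problem, and corrects the answer if she can. She then needs
to know how wrong the simple answer can be, and how much of the error
any feasible calculation could remove.

Predictive Game Theory (PGT)~\cite{wolp05} puts the analyst of a game
in this position. The unknown state is the joint mixed strategy $q$.
In the scenario of coupled players, the analyst knows that each player
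earns exactly what a Boltzmann (logit) response to the other players
would earn. She does not assume that the player uses that response. Many
$q$ fit this knowledge, and an entropic prior weights them. The
maximum a posteriori (MAP) strategy is the one of greatest
entropy. The Bayes-optimal prediction under quadratic loss is the
posterior mean.

The simpler problem is the logit Quantal Response Equilibrium
(QRE)~\cite{mcpa95}, in which every player does use the Boltzmann
response. Wolpert proposes the QRE as an approximation to the MAP
strategy and derives correction terms for it. His Theorem~1 gives a
covariance condition under which those terms vanish. He expects the
approximation typically to improve with the number of players, and he
names zero-sum games as a case for further
study~\cite[Secs.~1.1 and 4.6]{wolp05}.

Zero-sum games are a favorable case for this program. Their QRE is
unique and can be found by convex optimization, so there is no
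equilibrium selection problem. This paper answers both of the
scientist's questions for them, assuming that the players share one
finite rationality $b$.

\subsection{The relation between the posterior and the QRE: a first look}

Write $J(q)$ for the information in $q$, the amount by which its
entropy falls short of that of uniform play. The entropic prior is
proportional to $e^{-\alpha J(q)}$. So the MAP strategy $\tilde q$
minimizes $J$ over the allowed strategies. The QRE $q^*$ is one of the
allowed strategies, and we measure its quality by the ratio
$J(q^*)/J(\tilde q)$. This ratio does not depend on $\alpha$. Let $n$
be the largest number of moves of any player.

The first result (Thm.~1) is that in zero-sum games the ratio is at
most $(1+o(1))\ln n/\ln\ln n$, for all payoffs and all $b$. The bound
extends to any number of players who meet in zero-sum pairs. Without
the zero-sum assumption the ratio is unbounded even for $n=4$.

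The second result (Thm.~2) is that this bound is sharp, including its
leading constant. The example is matching pennies with an outside
option. It satisfies Wolpert's covariance condition exactly. Yet its
QRE has information about $\ln n$, essentially the most possible, while
its MAP strategy has information about $\ln\ln n$. So the covariance
condition does not make the QRE a global mode. In this example the
total variation distance between the QRE and the posterior mean also
tends to 1, uniformly in $\alpha\ge0$.

One might hope to repair this with better corrections. The third
result (Thm.~3) is that unless P $=$ NP, no polynomial-time method
improves the worst-case ratio by any constant factor. Nor can such a
method estimate the posterior probability of a move within
$1/2-\varepsilon$. This holds for two-player zero-sum games in which
$b$ times the range of the payoffs is at most $n^\varepsilon$.

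\subsection{Roadmap}

The next section reviews PGT and the one hardness result we rely on,
and collects some tools. Sec.~\ref{sec:general} proves the upper
bound. Sec.~\ref{sec:outside} introduces a family of games whose
posterior can be written explicitly, and uses it to show that the
bound is sharp. Sec.~\ref{sec:hard} embeds an NP-hard problem in the
same family. Sec.~\ref{sec:misc} varies the assumptions. An appendix
relates the results and methods to earlier work.

\section{Preliminaries}

\subsection{Review of the coupled players posterior}

There are $N$ players. Player $i$ has a finite set of moves $X_i$ and a
utility function $u^i$ on $X=\prod_iX_i$. Put $n=\max_i|X_i|$ and
$R=\max_i(\max u^i-\min u^i)$. We assume $n\ge2$ and $R>0$. A joint
mixed strategy is a product distribution $q=\prod_iq_i$. The
{\bf environment} of player $i$ is the vector
$U^i_q(x_i)=E_q(u^i\mid x_i)$.

We write $S$ for Shannon entropy, $KL$ for Kullback-Leibler distance,
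and $\mu$ for the uniform distribution on whatever finite set is at
hand. The {\bf information} in a distribution $p$ on a set $Y$ is
\[
J(p)\triangleq KL(p\,\|\,\mu)=\ln|Y|-S(p).
\]
For product distributions, $S$, $KL$ and $J$ are sums over the players.

For a real vector $f$, the {\bf Boltzmann utility} $K(f,b)$ is the
mean of $f$ under the distribution proportional to $e^{bf}$. Fix a
rationality $b\in(0,\infty)$. The invariant $\I$
of~\cite[Sec.~4]{wolp05} says that $q$ belongs to the compact set
\[
\MM\triangleq\{q:\;q_i\cdot U^i_q=K(U^i_q,b)\ \ \forall i\}.
\]
With an entropic prior of strength $\alpha\ge0$, the posterior is
\begin{equation}
P(q\mid\I)\;\propto\;e^{\alpha S(q)}\prod_i
\delta\bigl(q_i\cdot U^i_q-K(U^i_q,b)\bigr).
\label{eq:post}
\end{equation}
As in~\cite[Sec.~4.5]{wolp05}, a {\bf MAP strategy} $\tilde q$ is a
maximizer of $S$ on $\MM$. The Bayes-optimal prediction under quadratic
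loss is $P(x\mid\I)=\int dq\,q(x)P(q\mid\I)$. We will only integrate
Eq.~\ref{eq:post} in games where the delta functions can be removed
explicitly.

A {\bf QRE} is a $q^*$ with $q^*_i\propto\exp(bU^i_{q^*})$ for all
$i$. One always exists~\cite{mcpa95}, and it lies in $\MM$. The
{\bf covariance condition} of~\cite[Thm.~1]{wolp05} is that for every $i$,
\begin{equation}
\sum_{j\ne i}b^2\,\mathrm{Cov}_{q^*_j}
\bigl[E_{q^*}(u^j\mid x_j,x_i),\,E_{q^*}(u^j\mid x_j)\bigr]
\quad\mbox{does not depend on }x_i.
\label{eq:cov}
\end{equation}
The variation of this sum with $x_i$ is the correction to the QRE
derived there.

A game is {\bf pairwise zero-sum} if
$u^i(x)=\sum_{j\ne i}A^{ij}(x_i,x_j)$ for matrices with
$A^{ji}=-(A^{ij})^T$. For $N=2$ these are just the zero-sum games.

Multiplying all payoffs by a positive constant and dividing $b$ by it
changes neither $\MM$, nor the QRE, nor the posterior. So a game with
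$b=1$ and range $R$ is equivalent to one with range 1 and $b=R$.

\subsection{Review of label cover}
\label{sec:lc}

An instance of {\bf label cover} consists of a bipartite multigraph, a
finite set of labels $\Sigma$, and a partial map
$\pi_c:\Sigma\to\Sigma$ for each edge $c=(v,v')$. A labeling of the
vertices satisfies $c$ if $\pi_c$ sends the label of $v'$ to the label
of $v$. The {\bf value} of the instance is the largest fraction of edges
that one labeling satisfies. Its size $\nu$ bounds the numbers of
vertices, edges and labels.

Dinur and Steurer~\cite[Cor.~1.4]{dist14} proved that for every
constant $C>0$ it is NP-hard to distinguish instances of value 1 from
instances of value at most $(\ln\nu)^{-C}$. We use
$C=2$.\footnote{Their instances may have edge weights. Rounding weights
to multiplicities, changing the size polynomially, or changing the base
of the logarithm alters the bound on the value by a constant factor. This is
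absorbed by starting from a larger $C$.}

\subsection{Needed mathematical tools}
\label{sec:tools}

{\bf(1)} Write $K(f)$ for $K(f,1)$. Let $f$ be a vector on $Y$ and let
$\hat p\propto e^f$. Averaging $\ln\hat p=f-\ln\sum_ye^{f(y)}$ under
$\hat p$, and then using $S(\hat p)\le\ln|Y|$ and Jensen's inequality, gives
\begin{equation}
K(f)=\ln\sum_ye^{f(y)}-S(\hat p)
\;\ge\;\ln\Bigl[\frac1{|Y|}\sum_ye^{f(y)}\Bigr]
\;\ge\;\frac1{|Y|}\sum_yf(y).
\label{eq:gibbs}
\end{equation}

\medskip\noindent
{\bf(2)} Marginals of a log-concave density are
log-concave~\cite{prek73}. A non-negative random variable with a
log-concave density has variance at most the square of its
mean~\cite{kapb61}.

\medskip\noindent
{\bf(3)} We need a substitute for the triangle inequality, which $KL$
does not obey. For $v>-1$ define
\[
\rho(v)\triangleq1+\frac{v}{\ln(1+v)},\qquad\rho(0)\triangleq2.
\]
This function is increasing, since $\ln(1+v)/v$ is positive and, by
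concavity of the logarithm, decreasing.

\head{Lemma 1} Let $p$ and $p'$ be strictly positive distributions on a
finite set, with $p\le e^{\ell}\mu$ for some $\ell>0$. Then
\[
J(p)\le\rho(\ell)\,\bigl[KL(p\,\|\,p')+J(p')\bigr].
\]

\head{Proof} Put $y=p/\mu$, $z=p'/\mu$ and $h(y)=y\ln y-y+1$. Since
$E_\mu(y)=1$,
\[
J(p)=E_\mu[h(y)],\qquad
KL(p\,\|\,p')+J(p')=E_\mu\bigl[y\ln(y/z)+z\ln z-y+1\bigr].
\]
For fixed $y>0$ the last bracket is convex in $z$. It is least at
$z=e^v$, where $v>-1$ is the solution of $(1+v)e^v=y$. Call its least
value $g(y)$. Then $g(1)=h(1)=0$, and
\[
g'(y)=\ln(y/e^v)=\ln(1+v),\qquad h'(y)=v+\ln(1+v)=\rho(v)\,g'(y).
\]
If $y\le e^\ell$ then $v\le\ell$, so $\rho(v)\le\rho(\ell)$. Also
$g'(y)$ has the sign of $y-1$. Integrating from 1 to $y$ therefore gives
$h(y)\le\rho(\ell)g(y)$ for all $0<y\le e^\ell$. Now average under
$\mu$. \qed

\section{Zero-sum games - general considerations}
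\label{sec:general}

The covariance condition comes from differentiating at the QRE, so it
only describes nearby strategies. In zero-sum games there is an exact
relation between the QRE and every point of $\MM$. It involves the
Boltzmann response to $q$, which we write as $\hat q$, so that
$\hat q_i\propto\exp(bU^i_q)$.

\head{Proposition 1} A pairwise zero-sum game has a unique QRE $q^*$,
and every $q\in\MM$ satisfies
\begin{equation}
J(q)=KL(q\,\|\,q^*)+KL(q^*\,\|\,\hat q)+J(\hat q).
\label{eq:chain}
\end{equation}

\head{Proof} Let $q^*$ be a QRE and let $q$ be any joint mixed strategy.
Since $U^i_q=\sum_{j\ne i}A^{ij}q_j$ and $A^{ji}=-(A^{ij})^T$,
\begin{equation}
\sum_i(q_i-q^*_i)\cdot(U^i_q-U^i_{q^*})=0.
\label{eq:skew}
\end{equation}
The vectors $b(U^i_q-U^i_{q^*})$ and $\ln\hat q_i-\ln q^*_i$ differ by a
constant. So $\sum_i(q_i-q^*_i)\cdot(\ln\hat q_i-\ln q^*_i)=0$, which
rearranges to
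\begin{equation}
KL(q\,\|\,\hat q)=KL(q\,\|\,q^*)+KL(q^*\,\|\,\hat q).
\label{eq:three}
\end{equation}
If $q$ is also a QRE then the left side is zero, and so $q=q^*$.
(Everything so far is standard; see the appendix.)

Now let $q\in\MM$. The invariant says that
$q_i\cdot U^i_q=\hat q_i\cdot U^i_q$, and hence that
$q_i\cdot\ln\hat q_i=\hat q_i\cdot\ln\hat q_i$. Therefore
$KL(q\,\|\,\hat q)=S(\hat q)-S(q)=J(q)-J(\hat q)$. Substitute this in
Eq.~\ref{eq:three}. \qed

The last two terms of Eq.~\ref{eq:chain} measure a path from $q^*$ to
$\mu$ by way of $\hat q$. Lemma~1 limits how short that path can be.

\head{Theorem 1} Consider a pairwise zero-sum game whose players share
a rationality $b\in(0,\infty)$, and let $\ell=\min(\ln n,\,bR)$. Then
every $q\in\MM$ satisfies
\begin{equation}
J(q)\;\ge\;KL(q\,\|\,q^*)+\frac{J(q^*)}{\rho(\ell)}.
\label{eq:main}
\end{equation}
In particular,
\[
J(\tilde q)\;\le\;J(q^*)\;\le\;
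\Bigl(1+\frac{\ell}{\ln(1+\ell)}\Bigr)J(\tilde q).
\]

\head{Proof} For every $i$ we have both $q^*_i\le n\mu$ and
$q^*_i\le e^{bR}\mu$. Apply Lemma~1 with $p=q^*_i$ and $p'=\hat q_i$,
sum over $i$, and use Eq.~\ref{eq:chain}. This gives
Eq.~\ref{eq:main}. Finally, $J(\tilde q)\le J(q^*)$ because
$q^*\in\MM$. \qed

The theorem also bears on the posterior mean. Since
$J(q)-KL(q\,\|\,q^*)=E_q[\ln(q^*/\mu)]$, averaging Eq.~\ref{eq:main}
over any posterior supported on $\MM$ gives
\begin{equation}
\sum_xP(x\mid\I)\,\ln\frac{q^*(x)}{\mu(x)}\;\ge\;\frac{J(q^*)}{\rho(\ell)}.
\label{eq:score}
\end{equation}
The left side is what the scientist gains in logarithmic score by
forecasting with the QRE instead of the uniform distribution. If the
QRE were the truth she would gain $J(q^*)$. She is guaranteed a fraction
$1/\rho(\ell)$ of that, whatever her prior.

\section{Games with an outside option}
\label{sec:outside}

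Both of our lower bounds use the following mechanism. Player 1 has one
very good move, the outside option, and a great many mediocre ones. At
the QRE she nearly always takes the outside option. Player 2 can change
her own strategy, at no cost to herself, so that many of the mediocre
moves become somewhat better. Those moves then draw the Boltzmann
distribution away from the outside option, and player 1's Boltzmann
utility {\it falls}. She can now meet the invariant while hardly ever
taking the outside option.

\subsection{Basic formulation}

In this section and the next, $b=1$. Let $k$ be a large integer, put
$L=\ln k$, and choose integers $D$ and $M$ with
\begin{equation}
k\ln L\le e^D\le e^2k\ln L,\qquad L\ln L\le e^M\le e^2L\ln L.
\label{eq:DM}
\end{equation}
So $L\le D=(1+o(1))L$ and $M=(1+o(1))\ln L$. All asymptotic statements
in this section are for $k\to\infty$. They are uniform in $\alpha\ge0$
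and in the matrix $B$ introduced next.

Call a $k\times m$ matrix $B$ {\bf balanced} if all its row sums and
column sums are zero, $2\le m\le k^{1/10}$, and
$|B_{aj}|\le k^{1/10}$ for all $a,j$. Such a matrix defines a zero-sum
game $\gamma(B)$. Player 1 has the $n=k+1$ moves $0,1,\ldots,k$, where
0 is the outside option. Player 2 chooses a column
$j\in\{1,\ldots,m\}$ and a fee $\phi\in\{0,1\}$. The payoffs are
\[
u^1(0,(j,\phi))=D+\phi,\qquad
u^1(a,(j,\phi))=B_{aj}+\phi\ \ (a\ge1),\qquad u^2=-u^1.
\]
The fee keeps player 2's environment from ever being constant. Player 1's is
never constant either, since $D>0$ and the columns of $B$ sum to zero. So
nothing below depends on how rationality is defined for a player who is
indifferent among all her moves.

Write $q=(p,r)$. We use the affine coordinates $(s,\zeta,t,\omega)$
given by
\[
p(0)=s,\qquad p(a)=\frac{1-s}{k}+\zeta_a,\qquad
r(j,\phi)=\frac{t_\phi}{m}+\omega_{j\phi}.
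\]
Here $t_1=t$, $t_0=1-t$, $\sum_a\zeta_a=0$, and $\sum_j\omega_{j\phi}=0$
for each $\phi$. We write $p_{s,\zeta}$ and $r_{t,\omega}$ for these
vectors, whether or not they are non-negative. The marginal of $r$ on
the columns is $w_j=1/m+\omega_{j0}+\omega_{j1}$, which depends only on
$\omega$. Put
\[
d=B^T\zeta,\qquad\tau=\frac1{1+e},\qquad
\kappa(w)=K\bigl((D,(Bw)_1,\ldots,(Bw)_k)\bigr).
\]

\head{Lemma 2} Let $B$ be balanced.

(a) A joint mixed strategy of $\gamma(B)$ lies in $\MM$ iff
\begin{equation}
s=\frac{\kappa(w)-d\cdot w}{D},\qquad t=\tau-d\cdot w-K(-d).
\label{eq:graph}
\end{equation}

(b) Every $q\in\MM$ has $s\ge(\kappa(w)-1)/D$.

(c) The QRE has $\zeta=0$, $\omega=0$, $t=\tau$ and
$s=s^*\triangleq e^D/(e^D+k)$. It satisfies the covariance condition.

\head{Proof} The columns of $B$ sum to zero, so
$E_q(u^1)=Ds+d\cdot w+t$ and $U^2_q(j,\phi)=-Ds-d_j-\phi$. Under the
Boltzmann distribution for $U^2_q$, the variables $j$ and $\phi$ are
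independent and $\phi$ has mean $\tau$. So $K(U^2_q)=-Ds+K(-d)-\tau$.
Also $K(U^1_q)=\kappa(w)+t$. Hence
\begin{align}
q_1\cdot U^1_q-K(U^1_q)&=Ds+d\cdot w-\kappa(w),\nonumber\\
q_2\cdot U^2_q-K(U^2_q)&=-t+\tau-d\cdot w-K(-d).
\label{eq:resid}
\end{align}
This proves (a).

The rows of $B$ sum to zero, so $\sum_jd_j=0$. Then $K(-d)\ge0$ by
Eq.~\ref{eq:gibbs}. On $\MM$ it follows that $d\cdot w\le\tau-t\le1$,
which proves (b).

At the point named in (c) we have $Bw=0$ and $d=0$, and each player is
using her Boltzmann response. There $U^2$ equals $-\phi$ plus a
constant, and $j$ is independent of $\phi$. So for $i=1$ the covariance
in Eq.~\ref{eq:cov} is $\tau(1-\tau)$ for every $x_1$. Similarly $U^1$
equals $D$ times the indicator of move 0, plus a constant. So for $i=2$
the covariance is $Ds^*[(D+\phi)-(Ds^*+\phi)]=D^2s^*(1-s^*)$ for every
$x_2$. \qed

The right sides in Eq.~\ref{eq:graph} depend only on $(\zeta,\omega)$.
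By Eq.~\ref{eq:resid}, integrating the two delta functions of
Eq.~\ref{eq:post} over $s$ and $t$ gives the constant $1/D$. So the
posterior of $\gamma(B)$ has an explicit description. The pair
$(\zeta,\omega)$ determines $(s,t)$ by Eq.~\ref{eq:graph}, and has
Lebesgue density proportional to
\begin{equation}
e^{\alpha[S(p_{s,\zeta})+S(r_{t,\omega})]}\quad
\mbox{if }p_{s,\zeta}\ge0\mbox{ and }r_{t,\omega}\ge0,\qquad
0\mbox{ otherwise.}
\label{eq:density}
\end{equation}

Let $\xi$ be the distribution of player 1's move given that it is not
0, and let $H$ be the binary entropy function. Then
$S(p)=H(s)+(1-s)S(\xi)$. Therefore
\begin{equation}
J(p)\ge sL-\ln2\ \mbox{ always},\qquad J(p)\le sL+1\ \mbox{ if }\zeta=0.
\label{eq:Jp}
\end{equation}
By Eq.~\ref{eq:DM}, $s^*\ge1-1/\ln L$. So $J(q^*)\ge(1-o(1))L$ for every
balanced $B$.

\subsection{The MAP $q$}

Call a balanced $B$ {\bf tiltable} if there is a distribution $w^\circ$
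on its columns such that $J(w^\circ)\le1$ and $(Bw^\circ)_a\le M$ for
all $a$, with equality for at least $k/4$ rows. Let $r^\circ$ be the
strategy that draws $j$ from $w^\circ$ and, independently, pays the fee
with probability $\tau$. Then $J(r^\circ)\le1+\ln2$.

\head{Lemma 3} Let $B$ be tiltable, and let $w$ be a distribution with
$\|B(w-w^\circ)\|_\infty\le1$. Then $\kappa(w)=M+O(1)$.

\head{Proof} We have $\sum_ae^{(Bw)_a}\ge(k/4)e^{M-1}$. By
Eq.~\ref{eq:gibbs} this gives $\kappa(w)\ge M-3$. By Eq.~\ref{eq:DM} it
also shows that the Boltzmann probability of move 0 is at most
$4e^3/L$. Every $(Bw)_a$ is at most $M+1$. So
$\kappa(w)\le M+1+4e^3D/L$. \qed

\head{Proposition 2} If $B$ is tiltable, every MAP strategy of
$\gamma(B)$ has $J(\tilde q)\le M+O(1)$ and
$\tilde q_1(0)\le(M+O(1))/L$.

\head{Proof} Take $\zeta=0$, $r=r^\circ$ and $s=\kappa(w^\circ)/D$. By
Lemma~3, $0<s<1$ for large $k$. By Lemma~2(a) this point lies in $\MM$.
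By Eq.~\ref{eq:Jp} its information is at most $sL+2+\ln2\le M+O(1)$.
The bound on $\tilde q_1(0)$ then follows from the first half of
Eq.~\ref{eq:Jp}. \qed

\subsection{The Bayes-optimal $q$}

The mode of a distribution need not be typical of it, especially when
$\alpha$ is small. We now show that for tiltable $B$, almost all of the
posterior mass gives the outside option a small probability. The reason
is that lowering $s$ gains both entropy and volume. For $0\le s<1$ define
\[
Z(s)\triangleq\int_{p_{s,\zeta}\ge0}d\zeta\;e^{\alpha S(p_{s,\zeta})}.
\]

\head{Lemma 4} Let $B$ be balanced and let $k$ be large.

(a) If $1/L\le s\le s'\le1$ and $p_{s',\zeta}\ge0$, then
$p_{s,\zeta}\ge0$ and
\[
S(p_{s,\zeta})\ge S(p_{s',\zeta})+(s'-s)L/2.
\]

(b) If $0\le s\le s'<1$, then $Z(s')\le2^\alpha(1+s'-s)^{1-k}Z(s)$.

(c) At least half of the integral $Z(s)$ comes from those $\zeta$ with
$\|B^T\zeta\|_\infty\le k^{-1/4}$.

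\head{Proof} (a) Lowering $s$ raises every $p(a)$ with $a\ge1$. By
Jensen's inequality, for $s\ge1/L$,
\[
-\frac{\partial S(p_{s,\zeta})}{\partial s}
=\ln s-\frac1k\sum_{a\ge1}\ln p(a)\;\ge\;\ln(sk)\;\ge\;L-\ln L\;\ge\;L/2.
\]

(b) Change variables from $\zeta$ to the conditional distribution
$\xi$. Up to a factor that does not depend on $s$,
\[
Z(s)=(1-s)^{k-1}e^{\alpha H(s)}\int d\xi\;e^{\alpha(1-s)S(\xi)}.
\]
The last integral does not increase with $s$. In addition
$H(s')\le H(s)+\ln2$ and $(1-s)/(1-s')\ge1+s'-s$.

(c) Give $\zeta$ the density $e^{\alpha S(p_{s,\zeta})}/Z(s)$ on the
simplex where $p_{s,\zeta}\ge0$. This density is log-concave, and
invariant under permutations of the coordinates. So $E(\zeta)=0$ and
each $p(a)$ has mean at most $1/k$. By tool (2),
$E(\zeta_a^2)\le1/k^2$. By the permutation symmetry, the covariance
matrix of $\zeta$ is $E\|\zeta\|_2^2/(k-1)$ times the orthogonal
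projection onto the vectors of sum zero. Hence
\[
E\|B^T\zeta\|_2^2\;\le\;\frac{\sum_{a,j}B_{aj}^2}{k(k-1)}
\;\le\;\frac{k^{3/10}}{k-1}\;\le\;2k^{-7/10}.
\]
By Markov's inequality, $\|B^T\zeta\|_\infty>k^{-1/4}$ has probability
at most $2k^{-1/5}\le1/2$. \qed

\head{Proposition 3} There is an absolute constant $C_0$ such that for
all large $k$, all tiltable $B$ and all $\alpha\ge0$,
\[
P\Bigl(s\ge\frac{M+C_0}{L}\;\Big|\;\I\Bigr)\le e^{-k/(2L)}.
\]
Consequently $P(x_1=0\mid\I)\le(1+o(1))\ln L/L$.

\head{Proof} We bound the total integral of Eq.~\ref{eq:density} from
below, and then the part with large $s$ from above.

Let $\Omega$ be the set of $\omega$ with $\|\omega\|_\infty\le1$, and
let $|\Omega|$ be its $(2m-2)$-dimensional volume. It contains the
$\omega$ of every mixed strategy. Let $\omega^\circ$ be the coordinate
of $r^\circ$. Put $\lambda=k^{-1/5}$, $\eta=k^{-1/4}$, and
\[
\Omega'=(1-\lambda)\omega^\circ+k^{-1}\Omega.
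\]
The volume of $\Omega'$ is at least $k^{-2m}|\Omega|$. If
$\omega\in\Omega'$ and $|t-\tau|\le2\eta$, then for large $k$ we have, in
every coordinate,
\[
r_{t,\omega}\;\ge\;(1-\lambda)r^\circ+\frac{\lambda\tau-2\eta-m/k}{m}
\;\ge\;(1-\lambda)r^\circ.
\]
So $r_{t,\omega}=(1-\lambda)r^\circ+\lambda r'$ for some distribution
$r'$. By convexity of $J$,
\[
J(r_{t,\omega})\le1+\ln2+\lambda\ln(2m)\le2.
\]
Taking $t=\tau$ shows also that for every $\omega\in\Omega'$, the vector $w$
is a distribution with
$\|B(w-w^\circ)\|_\infty\le2\lambda k^{1/10}\le1$.

Now suppose that $\omega\in\Omega'$ and $\|d\|_\infty\le\eta$, and define
$s$ and $t$ by Eq.~\ref{eq:graph}. Then $|t-\tau|\le2\eta$. By Lemma~3,
$1/L\le s\le\theta$, where $\theta=(M+C_1)/L$ and $C_1$ is an absolute
constant. If in addition $p_{\theta,\zeta}\ge0$, then Lemma~4(a) gives
$p_{s,\zeta}\ge0$ and $S(p_{s,\zeta})\ge S(p_{\theta,\zeta})$.
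Integrate over all such $(\zeta,\omega)$ and use Lemma~4(c). The total
integral of Eq.~\ref{eq:density} is at least
\begin{equation}
\tfrac12\,k^{-2m}\,|\Omega|\;e^{\alpha(\ln(2m)-2)}\,Z(\theta).
\label{eq:low}
\end{equation}
In particular it is positive, so the posterior is well defined.

Next put $\theta'=\theta+1/L$, and take any point of $\MM$ with
$s\ge\theta+7/L$. By Lemma~4(a), $p_{\theta',\zeta}\ge0$ and
$S(p_{s,\zeta})\le S(p_{\theta',\zeta})-3$. Also $S(r)\le\ln(2m)$. So
these points contribute at most
\begin{equation}
|\Omega|\;e^{\alpha(\ln(2m)-3)}\,Z(\theta').
\label{eq:up}
\end{equation}
By Lemma~4(b), the ratio of Eq.~\ref{eq:up} to Eq.~\ref{eq:low} is at
most
\[
2k^{2m}\,(2/e)^\alpha\,(1+1/L)^{1-k}.
\]
Since $m\le k^{1/10}$, this is at most $e^{-k/(2L)}$ for large $k$. Take
$C_0=C_1+7$. The last claim holds because $P(x_1=0\mid\I)$ is the
posterior mean of $s$.\footnote{One could instead read
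Eq.~\ref{eq:post} as the density $e^{\alpha S}$ with respect to surface
measure on $\MM$. The derivatives of the functions in
Eq.~\ref{eq:graph} are $k^{O(1)}$, so this multiplies
Eq.~\ref{eq:density} by a factor between 1 and $k^{O(1)}$. The
proposition is unaffected.} \qed

\subsection{The largest gap between the MAP $q$ and the QRE}

\head{Example 1} Let $m=2$ and $B_{aj}=(-1)^{a+j}M$. If $k$ is odd,
replace the last row by zeros. This is matching pennies for a stake of
$M$, with many copies of each of player 1's two moves. The matrix is
balanced for large $k$. It is tiltable, with $w^\circ$ concentrated on
either column.

\head{Theorem 2} For every large $n$ there is an $n\times4$ zero-sum game,
with $b=1$ and integer payoffs of range $R=(1+o(1))\ln n$, that has the
following properties.

(a) Its QRE satisfies the covariance condition, Eq.~\ref{eq:cov}.

(b) $J(q^*)=(1+o(1))\ln n$ and $J(\tilde q)=(1+o(1))\ln\ln n$.

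(c) One move has probability $1-o(1)$ under the QRE, but probability at
most $(1+o(1))\ln\ln n/\ln n$ under every MAP strategy and under
$P(x\mid\I)$, uniformly in $\alpha\ge0$.

\head{Proof} Use Example~1 with $k=n-1$. The range of the payoffs is
$D+M+1$. Part (a) is Lemma~2(c). For (b), we know that
$(1-o(1))L\le J(q^*)\le\ln(4n)$. Prop.~2 bounds $J(\tilde q)$ from above
and Thm.~1 bounds it from below. Part (c) follows from
$s^*\ge1-1/\ln L$ and Props.~2 and 3. \qed

So the supremum of $J(q^*)/J(\tilde q)$ over zero-sum games with at most
$n$ moves per player is $(1+o(1))\ln n/\ln\ln n$. Over zero-sum games
with $bR\le\ell$ and any number of moves it is $(1+o(1))\ell/\ln\ell$,
as $\ell\to\infty$. Part (c) shows that Eq.~\ref{eq:score} is
asymptotically sharp as well, since in this game $q^*(x)/\mu(x)$ is at
most $4n$ when $x_1=0$ and at most 4 otherwise.

Parts (a) and (b) show that Theorem~1 of~\cite{wolp05} has to be read as
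a statement about critical points. A QRE can satisfy its condition and
still fall short of the maximal entropy by $(1-o(1))\ln|X|$.

\section{The impossibility of efficient corrections}
\label{sec:hard}

In Example~1 the tilt is easy to find, so a better algorithm would
handle that game. But by Lemma~2(c), all balanced matrices of a given
shape have the same QRE. We now construct balanced matrices for which
finding a tilt amounts to solving label cover.

\subsection{Encoding label cover as a game}

Fix $0<\varepsilon\le1/10$. In this section implied constants may depend
on $\varepsilon$. Take an instance of label cover of large size $\nu$.
By adding labels that satisfy no edge, we may assume that $\Sigma$ is
the set of all bit strings of some length, with $|\Sigma|\le2\nu$.

The matrix will have $m=\nu^3$ columns. For every vertex $v$ and label
$\sigma$, two of them are named $(v,\sigma,+)$ and $(v,\sigma,-)$. This
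uses at most $4\nu^2$ columns, and the rest are unnamed. For
$w\in\mathbb R^m$ put
\[
z_v(\sigma)=\frac{m}{2|\Sigma|}\,(w_{v,\sigma,+}-w_{v,\sigma,-}).
\]
We use two kinds of linear forms in $w$. The {\bf checks} are
\begin{align*}
F_v(w)&=\frac{m}{2|\Sigma|}\sum_\sigma(w_{v,\sigma,+}+w_{v,\sigma,-})
-\sum_{j=1}^mw_j,\\
F_{c,\sigma}(w)&=z_v(\sigma)-\sum_{\sigma':\,\pi_c(\sigma')=\sigma}z_{v'}(\sigma'),
\end{align*}
one for each vertex $v$, and one for each edge $c=(v,v')$ and label
$\sigma$. The {\bf tests} are
\[
G_{c,\chi}(w)=\sum_\sigma(-1)^{\chi\cdot\sigma}z_v(\sigma),
\]
one for each edge $c=(v,v')$ and bit string $\chi\in\Sigma$.

We specify a row $a$ of $B$ by giving the linear form $w\mapsto(Bw)_a$.
For each check $F$, include the two rows $\pm\nu F$. For each test $G$,
include $\nu^{\lceil10/\varepsilon\rceil}$ copies of each of the two
rows $\pm MG$. The number of rows $k$ does not depend on $M$, so we count
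the rows first and then choose $D$ and $M$ by Eq.~\ref{eq:DM}.

We have $\nu\le k^{\varepsilon/10}$ and $k=\nu^{O(1)}$. So
$L=\Theta(\ln\nu)$, and $\gamma(B)$ can be written down in polynomial
time. There are at most $6\nu^2$ check rows. Every check and test
vanishes at the uniform $w$, so the rows of $B$ sum to zero. The rows
come in opposite pairs, so the columns sum to zero. All entries are
rational, and at most $\nu^4$ in absolute value. Hence $B$ is balanced.
For large $\nu$, both the range of the payoffs of $\gamma(B)$ and the
number of moves of player 2 are at most $k^\varepsilon$.

\head{Proposition 4} If the instance has value 1, then $B$ is tiltable.

\head{Proof} Let $v\mapsto\sigma_v$ satisfy every edge. Let $w^\circ$
put mass $2|\Sigma|/m$ on each column $(v,\sigma_v,+)$, mass $1/m$ on
each unnamed column, and no mass elsewhere. This is a distribution, and
\[
J(w^\circ)\le\nu\,\frac{2|\Sigma|}{m}\ln(2|\Sigma|)\le\frac{4\ln(4\nu)}{\nu}\le1.
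\]
At $w^\circ$ each $z_v$ is the indicator of $\sigma_v$. So every check
is 0 and every test is $\pm1$. Half of the test rows therefore take the
value $M$, and no row takes a larger value. Test rows make up more than
half of all rows. \qed

\head{Proposition 5} If the instance has value at most $(\ln\nu)^{-2}$,
then every $q\in\MM$ has $q_1(0)\ge1-\varepsilon/2-o(1)$.

\head{Proof} By Lemma~2(b) it is enough to show that
$\kappa(w)\ge(1-\varepsilon/2-o(1))D$ for every distribution $w$. Put
$\beta=3L/\nu$. If some check has $|F(w)|>\beta$, then some row has
$(Bw)_a>3L$. In that case Eq.~\ref{eq:gibbs} gives
$\kappa(w)\ge3L-\ln(k+1)\ge D$.

So assume that $|F(w)|\le\beta$ for all checks. The checks $F_v$ give
$\|z_v\|_1\le1+\beta\le2$. Label the vertices independently at random,
giving $v$ the label $\sigma$ with probability at least
$|z_v(\sigma)|/2$. By the checks $F_{c,\sigma}$, an edge $c=(v,v')$ is
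satisfied with probability at least
\begin{align*}
\frac14\sum_\sigma|z_v(\sigma)|\sum_{\sigma':\,\pi_c(\sigma')=\sigma}|z_{v'}(\sigma')|
&\;\ge\;\frac14\sum_\sigma|z_v(\sigma)|\,\bigl(|z_v(\sigma)|-\beta\bigr)\\
&\;\ge\;\frac{\|z_v\|_2^2-2\beta}{4}.
\end{align*}
The average of these probabilities over the edges is at most the value
of the instance. By Parseval's identity, $\|z_v\|_2^2$ is the average of
$G_{c,\chi}(w)^2$ over $\chi$. So the average of $G(w)^2$ over all tests
is at most
\[
4(\ln\nu)^{-2}+2\beta=O(L^{-2}).
\]

Every test has $|G(w)|\le1+\beta$, and $M\beta\le1$. Comparing power
series term by term gives
\[
\cosh(MG(w))\;\le\;1+G(w)^2\cosh(M(1+\beta))\;\le\;1+G(w)^2e^{M+1}.
\]
Since $e^M=O(L\ln L)$, the average of $\cosh(MG(w))$ over the tests is
$1+o(1)$. So the sum of $e^{(Bw)_a}$ over the test rows is at most $2k$.

Let $\hat p$ be player 1's Boltzmann response. The outside option alone has
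weight $e^D\ge k\ln L$. So $\hat p$ gives the test rows total
probability at most $2/\ln L$. She has at most
$6\nu^2+1\le k^{\varepsilon/2}$ other moves. Hence
\[
S(\hat p)\le\ln2+\frac{2L}{\ln L}+\frac{\varepsilon L}{2}.
\]
Finally, $\kappa(w)\ge D-S(\hat p)$ by Eq.~\ref{eq:gibbs}. \qed

\subsection{The approximation threshold}

\head{Theorem 3} Fix $0<\varepsilon\le1/10$. Consider two-player zero-sum
games with $b=1$, with rational payoffs of range at most $n^\varepsilon$,
with $n$ moves for player 1 and at most $n^\varepsilon$ for player 2,
and with a designated move 0 of player 1. It is NP-hard to distinguish
the following two cases.

(A) $J(\tilde q)\le(1+\varepsilon)\ln\ln n$. Move 0 has probability at
most $\varepsilon$ under every MAP strategy, and under $P(x\mid\I)$ for
every $\alpha\ge0$.

(B) Every $q\in\MM$ has $J(q)\ge(1-\varepsilon)\ln n$ and
$q_1(0)\ge1-\varepsilon$.

\head{Proof} Map an instance of label cover to $\gamma(B)$, so that
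$n=k+1$. Instances of bounded size can be solved directly, so assume
that $\nu$ is large. If the value is 1, then Props.~4, 2 and 3 give (A).
If the value is at most $(\ln\nu)^{-2}$, then Prop.~5 and
Eq.~\ref{eq:Jp} give (B). Now apply the result quoted in
Sec.~\ref{sec:lc}. \qed

In case (B) the posterior is also well defined, because
Eq.~\ref{eq:density} is positive near the QRE. It gives move 0
probability at least $1-\varepsilon$. So unless P $=$ NP, no
polynomial-time algorithm estimates the posterior probability of a move
within any fixed additive error below $1/2$. Always answering $1/2$
achieves error $1/2$.

For the mode, say that an algorithm achieves the factor $\varrho$ if it
always returns a number between $J(\tilde q)$ and $\varrho J(\tilde q)$.

\head{Corollary 1} For two-player zero-sum games with rational payoffs
and a common rational $b>0$, the QRE achieves the factor
$(1+o(1))\ln n/\ln\ln n$ in polynomial time. Unless P $=$ NP, for no
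fixed $\varepsilon>0$ does a polynomial-time algorithm achieve the factor
$(1-\varepsilon)\ln n/\ln\ln n$ for all large $n$, even when
$bR\le n^\varepsilon$.

\head{Proof} An algorithm with the second factor would separate the two
cases of Thm.~3, applied with $\min(\varepsilon/3,1/10)$ in place of
$\varepsilon$.

For the first claim, by Thm.~1 it is enough to compute $J(q^*)$ with
relative error $1/n$ and round upward. Let $A$ be player 1's payoff
matrix. The QRE is the saddle point of $b\,p^TAr+S(p)-S(r)$; see,
e.g.,~\cite{cewc21}. So $q^*_1$ maximizes the strongly concave function
$S(p)-\ln\sum_j\exp(-b(A^Tp)_j)$, and similarly for $q^*_2$. The
ellipsoid method~\cite{grls88} therefore finds $q^*$, and hence
$J(q^*)$, to polynomially many bits in polynomial time.

It remains to check that this absolute accuracy suffices. If both
environments are constant at $q=\mu$, then $q^*=\mu$ and we return 0.
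Otherwise, one of the equations
\[
\ln q_i(x_i)-\ln q_i(x_i')=b\,[U^i_q(x_i)-U^i_q(x_i')]
\]
that define the QRE fails at $\mu$ by a non-zero rational number of polynomial
length. Within distance $1/(2n)$ of $\mu$, both sides are Lipschitz with
constant $O(n+bR)$. So $\|q^*-\mu\|_1$ is at least $2^{-T}$, with $T$
polynomial in the length of the input. By Pinsker's inequality,
$J(q^*)\ge2^{-2T-1}$. \qed

\section{Miscellaneous topics}
\label{sec:misc}

\subsection{Many players}

The worst case does not improve with the number of players, even when
each player's influence on every other tends to zero.

\head{Example 2} Take $N/2$ copies of each player in Thm.~2. Each copy
of player 1 plays that game against each copy of player 2, with payoffs
multiplied by $2/N$. The resulting game is pairwise zero-sum, and no player can
change another's payoff by more than $2R/N$. If all copies of a player
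use the same strategy, then everyone has the same environment as in the
two-player game. So copying the two-player QRE gives the QRE, and copying
a two-player MAP strategy gives a point of $\MM$. For every even $N$, the ratio
$J(q^*)/J(\tilde q)$ is therefore at least as large as in Thm.~2.

\subsection{Perturbed games}

The repeated moves in Example~1 are not essential. In the notation of
Prop.~3, take $\zeta=0$ and $\omega=(1-\lambda)\omega^\circ$. This gives a
point of $\MM$ with all probabilities positive and with information
at most $M+O(1)$. The derivative of Eq.~\ref{eq:resid} with respect to
$(s,t)$ is invertible. By the implicit function theorem, every
sufficiently close game has a point of its own set $\MM$ nearby. The QRE
of a zero-sum game is unique, and so it varies continuously with the
payoffs. Hence Thm.~2(b) holds on a non-empty open set of $n\times4$
zero-sum games.

\subsection{Unequal rationalities}

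Suppose player $i$ has her own rationality $b_i\in(0,\infty)$.
Eq.~\ref{eq:skew} then gives Eq.~\ref{eq:chain} with the terms for
player $i$ divided by $b_i$. The proof of Thm.~1 yields
\[
\sum_i\frac{J(q^*_i)}{b_i}\le\rho(\ln n)\sum_i\frac{J(q_i)}{b_i}
\qquad\forall q\in\MM.
\]
So $J(q^*)\le\rho(\ln n)\,(\max_ib_i/\min_ib_i)\,J(\tilde q)$.

\subsection{Games that are not zero-sum}

For general games no bound in terms of $n$ is possible.

\head{Example 3} Let $b=1$ and let $\eta>0$ be small. Player 2 chooses
$j\in\{-1,1\}$ and $\phi\in\{0,1\}$, and has utility $-\eta\phi$. Player
1 has two moves, which pay her $1-j/\eta$ and 0. In the unique QRE, $j$
is uniform and player 1's environment is $(1,0)$. So $J(q^*)>1/10$.

Now let player 2 keep her QRE distribution of $\phi$, and independently
choose $j$ with mean $\eta-\eta^2$. Her invariant still holds. Player
1's environment becomes $(\eta,0)$, and we let her use her Boltzmann
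response to it. This point of $\MM$ is within $O(\eta)$ of uniform play.
So $J(\tilde q)=O(\eta^2)$, and the ratio is unbounded as $\eta\to0$.

\section{Discussion and Future Work}

For two-player zero-sum games, Nash equilibria and the QRE are both easy
to compute. The coupled players posterior assumes less than the QRE
does, since it fixes only what each player earns. The results above show
what that weaker assumption costs. The QRE still determines the
information of the mode up to a factor of about $\ln n/\ln\ln n$. But
improving that factor is NP-hard, and so is any non-trivial estimate of
the probability of a move.

These are worst-case, asymptotic statements, and their error terms
decay slowly. They leave room for the correction terms to be useful in
small games or in typical ones. They also concern one likelihood and
one family of priors, whereas PGT allows others.

Two questions seem most worth pursuing. The first concerns lower
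rationalities. The example in Thm.~2 needs only $bR\approx\ln n$, while
Thm.~3 needs $bR$ to be a small power of $n$. We do not know the
computational threshold when $bR$ is bounded or logarithmic in $n$. The
second concerns general two-player games. Example~3 shows that the QRE
has no guarantee in terms of $n$ there, but it does not rule out a
guarantee for some other efficient method.

\section{Appendix --- Historical context}

The posterior, the MAP problem and the covariance condition are all
from~\cite{wolp05}. The framework was developed further by Wolpert and
Bono~\cite{wobo14}, who also discuss how to sample the posterior and how
it compares with the logit QRE. We know of no earlier worst-case bound
relating the QRE to the global mode, and of no earlier hardness result
for this posterior.

In~\cite{woha12} a logit player is described as minimizing her own
information subject to an aspiration level for her payoff. On that
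reading the QRE is an equilibrium of individual minimizations, and the
MAP strategy is the joint minimum. The ratio studied here is then a
price of anarchy in the sense of Koutsoupias and
Papadimitriou~\cite{kopa99}, with information as the cost.

The uniqueness of the QRE in zero-sum games, and arguments of the kind
that give Eq.~\ref{eq:three}, are well known from work on learning in
games~\cite{hoho05,leps21,cewc21}. The other half of Prop.~1 is a case
of Csisz\'ar's Pythagorean identity~\cite{csis75}. Our contribution
there is to combine the two on $\MM$. Lemma~1 is proved by comparing
integrands pointwise, a method developed systematically by Sason and
Verd\'u~\cite{save16}. The familiar route through Hellinger distance
would give a factor of order $\ell$ for large $\ell$, where we need
$\ell/\ln\ell$.

The irregular behavior of the Boltzmann utility as a function of the
payoffs is known in reinforcement learning~\cite{asli17}. Hardness of
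selecting a best Nash equilibrium in general-sum games goes back to
Gilboa and Zemel~\cite{gize89}. The closest hardness result we know is
that of Milec, \v{C}ern\'y, Lis\'y and An~\cite{mcla21}. They show
that finding an optimal commitment against a logit opponent is NP-hard
in zero-sum extensive-form games. Thm.~3 concerns a different problem,
holds for games given as a matrix, and meets a matching upper bound.
The idea of writing the constraints of label cover as linear equations,
and decoding a labeling from a solution of large norm, is taken from work
on geometric inapproximability~\cite{grsw16,brrs17}.

\end{document}
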